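# A short proof of convergence to the minimum-norm common fixed point of a uniformly asymptotically regular semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Cai and Liu proved that a projected Mann-type algorithm converges strongly to the minimum-norm common fixed point of a uniformly asymptotically regular nonexpansive semigroup in Hilbert space, provided that common fixed points exist, the semigroup is sampled at suitable times tending to infinity, and the step sizes satisfy standard conditions. We give a self-contained proof in two short steps, under weaker conditions on the times and step sizes. It uses no weak compactness, no demiclosedness principle and no comparison of consecutive iterates.

**AMS subject classifications:** 47H20, 47H09, 41A65

**Key words:** minimum-norm common fixed point, nonexpansive semigroup, uniform asymptotic regularity, Halpern iteration

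## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\{T_s \mid s\in I\}$ be a family of nonexpansive self-mappings of $C$ with a common fixed point. Such a family may have many common fixed points, and a natural way of selecting one is to solve the problem

$$\text{minimize } \|z\| \quad\text{subject to}\quad z\in F:=\bigcap_{s\in I}Fix(T_s). \tag{1}$$

For a uniformly asymptotically regular semigroup, Aleyner and Censor [1] studied the following version of Halpern's iteration [4]:

$$x_{n+1}=t_nu+(1-t_n)T_{r_n}x_n,\qquad u,x_0\in C. \tag{2}$$

They obtained strong convergence to the point of $F$ nearest to $u$, for suitable times $r_n\to\infty$, when $t_n\to0$, $\sum t_n=\infty$ and $\sum|t_{n+1}-t_n|<\infty$. Related results in Banach spaces are due to Domínguez Benavides, López Acedo and Xu [3] and to Song and Xu [6]. The latter need only $t_n\to0$, $\sum t_n=\infty$ and $r_n\to\infty$.

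The choice $u=0$ solves (1), but it is available only if $0\in C$. For finite families, Liu and Cui [5] removed this restriction by inserting the metric projection $P_C$. For semigroups, Tang, Cai and Liu [8] proposed the algorithm

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big((1-t_n)T_{r_n}x_n\big),\qquad x_0\in C. \tag{3}$$

Their main theorem states that, for a uniformly asymptotically regular semigroup, $\{x_n\}$ converges strongly to the solution $p$ of (1) if $\alpha_n,t_n\in(0,1)$ and

$$t_n\to0,\qquad \sum_{n=0}^\infty t_n=\infty,\qquad 0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1. \tag{4}$$

The times are chosen as in [8, (18) and (19)]: they are nondecreasing, tend to infinity and satisfy a summability condition.

The proof in [8], the only one we know for (3), has five steps. It establishes boundedness, obtains $\|x_{n+1}-x_n\|\to0$ from a lemma of Suzuki [7], and deduces $\|T_sx_n-x_n\|\to0$. It then proves $\limsup\langle p-x_n,p\rangle\le0$ by weak compactness, demiclosedness and the variational characterization of $p$, and concludes with a lemma of Xu [9]. For (2) there is a known shortcut, which we recall from [6]: the hypothesis on the semigroup directly makes the points $T_{r_n}x_n$ approximate fixed points. This avoids comparing consecutive iterates, but the passage from approximate fixed points to the variational inequality remains. Proof mining can remove weak compactness from that passage, by way of a quantitative treatment of the projection onto $F$; see Dinis and Pinto [2].

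The proof below does without this passage altogether, thanks to two observations. First, if the negative term in the Hilbert space identity (5) is kept, then all one needs is

$$\liminf_{n\to\infty}\|T_{r_n}x_n\|\ge\|p\|.$$

Second, under the hypothesis of [8] this holds for *every* sequence $\{x_n\}$ in $C$. Indeed, the hypothesis is a uniform Cauchy condition on the orbits, their limits lie in $F$, and no point of $F$ is shorter than $p$.

## 2. Preliminaries

Expanding the squares shows that, for $a,b\in H$ and $\lambda\in[0,1]$,

$$\|(1-\lambda)a+\lambda b\|^2=(1-\lambda)\|a\|^2+\lambda\|b\|^2-\lambda(1-\lambda)\|a-b\|^2. \tag{5}$$

In particular, $\|\cdot\|^2$ is convex. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain. The metric projection $P_C$ is nonexpansive and fixes the points of $C$.

**Definition 1.** *Let $I\subset[0,\infty)$ be unbounded and closed under addition. A family $\{T_s\mid s\in I\}$ of nonexpansive self-mappings of $C$ is a nonexpansive semigroup if $T_{r+s}=T_rT_s$ for all $r,s\in I$. It is uniformly asymptotically regular if*

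$$\varepsilon(r):=\sup_{s\in I}\,\sup_{x\in C}\|T_{r+s}x-T_rx\|\longrightarrow0\qquad(r\to\infty,\ r\in I). \tag{6}$$

Condition (6) is exactly [8, Definition 4], where the limit is required to be uniform in $s$. The value $\varepsilon(r)=\infty$ is allowed for small $r$. We do not need $I$ to be closed under differences, nor any continuity in $s$.

The set $F$ is closed, and it is well known to be convex. Indeed, if $u,v\in F$ and $z=(1-\lambda)u+\lambda v$, then (5) gives

$$\|z-T_sz\|^2\le(1-\lambda)\|u-z\|^2+\lambda\|v-z\|^2-\lambda(1-\lambda)\|u-v\|^2=0.$$

So if $F\ne\emptyset$, it has a unique element of minimum norm.

## 3. Main results

**Theorem 1.** *Let $\{T_s\mid s\in I\}$ be a uniformly asymptotically regular nonexpansive semigroup on a nonempty closed convex subset $C$ of a real Hilbert space, with $F\neq\emptyset$. Suppose that $\alpha_n,t_n\in[0,1]$ and $r_n\in I$ satisfy*

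$$t_n\to0,\qquad\sum_{n=0}^\infty\alpha_nt_n=\infty,\qquad r_n\to\infty. \tag{7}$$

*Then, for every $x_0\in C$, the sequence (3) converges strongly to the minimum-norm element $p$ of $F$.*

**Proof.** *Step 1. We have $\|T_rx\|\ge\|p\|-\varepsilon(r)$ for all $x\in C$ and $r\in I$.*

Comparing both $T_rx$ and $T_sx$ with $T_{r+s}x$ gives $\|T_rx-T_sx\|\le\varepsilon(r)+\varepsilon(s)$. Hence $q:=\lim_{s\to\infty}T_sx$ exists in $C$. For every $r\in I$, continuity of $T_r$ gives $T_rq=\lim_{s\to\infty}T_{r+s}x=q$. Thus $q\in F$, and

$$\|p\|\le\|q\|=\lim_{s\to\infty}\|T_{r+s}x\|\le\|T_rx\|+\varepsilon(r).$$

*Step 2. We have $x_n\to p$.*

Put $y_n:=T_{r_n}x_n$ and $\delta_n:=\|p\|^2-(1-t_n)\|y_n\|^2$. Step 1 gives $\liminf\|y_n\|\ge\|p\|$, so $\limsup\delta_n\le0$. Moreover,

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|(1-t_n)y_n-p\|^2\\
&=(1-\alpha_n)\|x_n-p\|^2+\alpha_n(1-t_n)\|y_n-p\|^2+\alpha_nt_n\delta_n\\
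&\le(1-\alpha_nt_n)\|x_n-p\|^2+\alpha_nt_n\delta_n.
\end{aligned} \tag{8}$$

The first line holds because $\|\cdot\|^2$ is convex and $P_C$ is nonexpansive and fixes $p$. The second is (5) with $a=y_n-p$, $b=-p$ and $\lambda=t_n$. The third holds because $T_{r_n}$ is nonexpansive and fixes $p$.

Given $\eta>0$, choose $N$ such that $\delta_n\le\eta$ for $n\ge N$. Subtracting $\eta$ from both sides of (8) and iterating, we obtain, for $n>N$,

$$\|x_n-p\|^2-\eta\le\big(\|x_N-p\|^2-\eta\big)\prod_{k=N}^{n-1}(1-\alpha_kt_k).$$

The product tends to $0$ because $\sum\alpha_kt_k=\infty$. Hence $\limsup\|x_n-p\|^2\le\eta$ for every $\eta>0$. □

**Remark 1.** Conditions (4) imply $\sum\alpha_nt_n=\infty$, so Theorem 1 contains [8, Theorem 1]. It also allows $\alpha_n$ to approach $0$ or to equal $1$, and it drops the monotonicity and summability conditions on the times. Estimate (8) is the usual final estimate for Halpern-type methods, as in Step 5 of [8], with the error term expressed through norms instead of an inner product. The last paragraph of the proof is the standard argument behind the lemma of Xu [9]. The saving is that Step 1 above replaces all of Steps 1–4 of [8], together with the two lemmas on which they depend.

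**Remark 2.** The statement of [8, Theorem 1] does not repeat the conditions on $\{r_n\}$, although its proof invokes them. Some such condition is necessary. Take $H=\mathbb R$, $C=[0,1]$, $I=[0,\infty)$ and $T_sx=\min\{x+s,1\}$. Then $F=\{1\}$ and $\varepsilon(r)=0$ for $r\ge1$. Algorithm (3) satisfies $x_{n+1}\le x_n+r_n$, so the choice $x_0=0$, $r_n=2^{-n-2}$ gives $x_n\le1/2$ for all $n$.

**Remark 3.** Part of the literature uses a weaker notion of uniform asymptotic regularity than [8], namely

$$\lim_{r\to\infty}\sup_{x\in B}\|T_{r+s}x-T_rx\|=0\quad\text{for each } s\in I \text{ and each bounded } B\subset C. \tag{9}$$

Theorem 1 remains true under (9). Step 2 is unchanged, but for this extension we replace Step 1 by the classical weak compactness argument, combined with the shortcut mentioned in the introduction.

Estimate (8) uses no regularity assumption, and $\delta_n\le\|p\|^2$. By induction, $\|y_n-p\|\le\|x_n-p\|\le\max\{\|x_0-p\|,\|p\|\}$. So (9) gives $\|T_sy_n-y_n\|\to0$ for each $s\in I$. Choose a subsequence $\{y_{n_j}\}$ that converges weakly to some $q\in C$ and satisfies $\|y_{n_j}\|\to\liminf\|y_n\|$. Since $\|y_n-T_sq\|\le\|y_n-T_sy_n\|+\|y_n-q\|$, we have

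$$\|q-T_sq\|^2=\lim_{j\to\infty}\big(\|y_{n_j}-T_sq\|^2-\|y_{n_j}-q\|^2\big)\le0.$$

Therefore $q\in F$ and $\|p\|\le\|q\|\le\liminf\|y_n\|$, which is all that Step 2 requires.
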